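# The Price of Monotone Capacity Estimates in Hierarchical Learning Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical learning control of capacity-constrained agents, a high-level planner relies on edge consumption estimates that the low level can meet and that never increase. This paper determines what that contract costs when there are $L\ge2$ capacities and at most $K$ estimates per edge. The price is the factor of capacity needed to complete as many tasks as the best route assembled from all known trajectories. We consider deterministic estimators, worst-case directed graphs and data, and edges that each use a small fraction of capacity. With one estimate the price is exactly $L$. With two capacities it is exactly $1+1/K$. For each fixed $L\ge3$ it is $1+\Theta(K^{-4/(2L+1)})$. If known trajectories can be averaged, the price is exactly $(L+1)/2$ for one estimate, and for fixed $L$ it exceeds one by order $K^{-2/L}$ up to a logarithmic factor. The upper bounds come from update rules that treat each edge separately. The lower bounds also hold for centralized estimators.

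## I. Introduction

This paper studies the information that the two levels of a learning control hierarchy share about resource consumption.

Vallon, Pinto, Stellato and Borrelli [1] combine a routing layer with a motion planning layer, both based on Learning Model Predictive Control (LMPC) [2]. Each edge of the task graph carries one estimate $\hat\theta^r$ of its consumption $\theta$ of several capacities, such as charge and time. Their guarantees rest on the contract $\theta\le\hat\theta^r\le\hat\theta^{r-1}$. In [3], a low-level controller for linear systems keeps such a contract and, under convexity assumptions, is Pareto optimal if it converges.

The contract makes decisions permanent. Once the estimate of an edge promises low battery use, the edge cannot spend more battery to save time, even if a later route needs that trade. We ask how much is lost in this way, and how quickly the loss disappears if an edge may offer $K$ estimates.

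Routing with several options per edge is well established [4], and two lines of work bound how many options are needed. Approximate Pareto sets and archives [5]–[7] achieve accuracy $\varepsilon$ on a fixed range of values with order $\varepsilon^{-(L-1)}$ points. Rounding up to such a grid respects the contract. Approximations of convex hulls [8]–[10] can reduce the count to order $\varepsilon^{-(L-1)/2}$. However, they discard undominated points, which can invalidate a stored plan.

For $L\ge3$, neither exponent is the answer: the contract requires order $\varepsilon^{-(2L+1)/4}$ estimates. We show

1. the exact price of one estimate per edge, with closed-form optimal updates,
2. the exact price of $K$ estimates for two capacities, and
3. matching rates in $K$ for every fixed $L\ge3$, as well as nearly matching rates when trajectories can be averaged.

Two parts of the analysis adapt earlier ideas. The constant $(L+1)/2$ is the optimal ratio of task-independent fractional scheduling [11], and the convex half of Thm. 1 extends the arguments of [11] to arbitrary growing data sets. Our separated sequences are a form of convexified packing [12]. We count them by comparing the volumes of caps and their polars, as is done for one fixed convex body in [13].

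## II. Notation

Vector inequalities are componentwise. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_l$ for the unit vectors, $|x|$ for the $\ell_1$ norm, and $\Delta=\{p\ge0:|p|=1\}$. A set is an *antichain* if no two of its points are comparable. The notation $a\lesssim b$ means $a\le Cb$ for some $C$ depending only on $L$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $L\ge2$.

## III. Problem Formulation

### A. Agent and data

Tasks are the nodes of a directed graph $G$, other than a depot $D$. A *route* is a simple directed cycle through $D$. As in [1], the agent evolves as
$$c_{t+1}=c_t+g_c(\chi_t,u_t),\qquad \chi_{t+1}=g_\chi(\chi_t,u_t),$$
where $c_t\in\mathbb R^L$ are the capacity states, $g_c\ge0$, and $\chi$ has a prescribed value at each node. Edge trajectories can therefore be concatenated, and their consumptions add. We normalize every capacity to one.

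Let $X_e^r\subset\mathbb R^L_+$ contain the consumption vectors of the feasible trajectories known for edge $e$ at iteration $r$. These may have been executed, demonstrated, or computed from the model. The sets are finite and nonempty, and $X_e^r\subseteq X_e^{r+1}$. Any such data can occur, for instance when the input selects the next node and an operating mode.

The set of available consumptions is $A_e^r=X_e^r$ in the *general case* and $A_e^r=\operatorname{conv}X_e^r$ in the *convex case*. The latter describes agents whose trajectories can be averaged. An example is a linear agent with convex constraints, convex $g_c$, and a fixed duration on each edge.

### B. Estimators

**Definition 1 ($K$-Estimator).** A $K$-estimator is a deterministic rule that uses $G$ and all data up to iteration $r$ to assign each edge a nonempty set $\Theta_e^r$ of at most $K$ vectors, such that:

- **(S)** for each $\theta\in\Theta_e^r$, some $z\in A_e^r$ satisfies $z\le\theta$;
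- **(M)** for each $\theta\in\Theta_e^r$, some $\theta'\in\Theta_e^{r+1}$ satisfies $\theta'\le\theta$.

For $K=1$, soundness (S) and monotonicity (M) form the contract of [1]. By (M), every estimate has an estimate below it at each later iteration, which we call a *successor*.

The planner selects a route and one estimate on each of its edges. By (S), the low level has trajectories that stay within the selected estimates. By (M), a plan that satisfies the capacity constraints can be retained at all later iterations. An optimal planner thus has the iterative feasibility and performance improvement properties of [1].

### C. Price

For sets $Y=(Y_e)$, let $J(Y,\alpha)$ be the largest number of tasks on a route that admits a choice $y_e\in Y_e$ with $\sum_e y_e\le\alpha\mathbf 1$. It is zero if there is no such route.

**Definition 2 (Price).** A factor $\alpha\ge1$ is *attainable* if there are a $K$-estimator and a $\delta>0$ such that
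$$J(\Theta^r,\alpha)\ge J(A^r,1)$$
for all graphs, all data sequences in $[0,\delta]^L$, and all $r$. The infimum of the attainable factors is denoted $\alpha_L(K)$ in the general case and $\alpha_L^{\rm c}(K)$ in the convex case.

*Remark 1.* Without (M), one estimate per edge would attain $\alpha=1$, by reporting the vectors used on the currently best route. The price therefore isolates the effect of monotonicity.

*Remark 2.* The controller in [1] keeps one trajectory per edge and replaces it only by one that consumes no more of any capacity. Viewed as an estimator, this rule attains no finite factor. On a cycle of $n\ge1/\delta$ edges, each receiving $(\delta,0)$ and then $(0,1/n)$, it needs $\alpha\ge n\delta$.

## IV. Monotone Capacity Estimation

### A. Parameter calculation

The following rules act on each edge separately, so we omit $e$ and $r$. New vectors are processed one at a time.

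*1) One estimate.* In the general and convex cases, respectively, set
$$\theta=\Big(\min_{x\in X}\|x\|_\infty\Big)\mathbf 1, \tag{1}$$
$$\theta_l=\min_{x\in X}\frac{x_l+|x|}{2},\qquad l=1,\dots,L. \tag{2}$$

*2) Two capacities.* Keep the lowest sound point on each of $K$ fixed rays:
$$\theta^i=\Big(\min_{x\in X}\max\Big\{\frac{x_1}{i},\frac{x_2}{K+1-i}\Big\}\Big)\,(i,\;K+1-i),\qquad i=1,\dots,K. \tag{3}$$

*3) Three or more capacities.* Fix $0<\varepsilon\le1/L$ and start from $\Theta=\emptyset$.

> **Algorithm 1.** When $x$ arrives:
> 1. Set $\theta=x+\varepsilon|x|\mathbf 1$.
> 2. Test whether some $p\in\Delta$ has $p\cdot\theta'>p\cdot\theta+\varepsilon|x|$ for all $\theta'\in\Theta$.
> 3. If so, delete every $\theta'\ge\theta$ and insert $\theta$.

The test is one linear program. A refinement for the convex case is given in the proof of Thm. 4.

### B. From edges to routes

The first lemma reduces upper bounds to a condition on a single edge.

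**Lemma 1.** *Suppose a $K$-estimator returns estimates in $[0,b\delta]^L$ on data in $[0,\delta]^L$, for a fixed $b$. Suppose that for each $p\in\Delta$ there is a vector $w(p)\ge0$, independent of the data, with $|w(p)|\le\alpha$ and*
$$\min_{\theta\in\Theta_e^r}p\cdot\theta\le w(p)\cdot x\qquad\text{for all }e,\ r\text{ and }x\in X_e^r. \tag{4}$$
*Then the price is at most $\alpha$.*

*Proof.* Inequality (4) extends to $x\in A_e^r$ by linearity. Take a route with $x_e\in A_e^r$ and $\sum_e x_e\le\mathbf 1$, and let $P=\sum_e\operatorname{conv}\Theta_e^r$. Summing (4) gives $\min_{z\in P}p\cdot z\le\alpha$ for every $p\in\Delta$. By the minimax theorem, some $z\in P$ satisfies $z\le\alpha\mathbf 1$.

The Shapley–Folkman lemma [14] writes $z=\sum_e z_e$, where $z_e\in\operatorname{conv}\Theta_e^r$ and $z_e\in\Theta_e^r$ for all but at most $L$ edges. Replace the exceptional $z_e$ by arbitrary estimates of their edges. The total is at most $(\alpha+Lb\delta)\mathbf 1$, and $\delta$ may be taken arbitrarily small. ∎

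For lower bounds we use a game with a finite *pool* of edges and finitely many rounds. In each round, an adversary may add vectors from $[0,1]^L$ to the data of the pool edges. Every edge receives data in round one. The adversary then *requests* a nonempty set $F$ of pool edges such that $\sum_{e\in F}x_e\le n\mathbf 1$ for some $x_e\in X_e$.

**Lemma 2.** *Let $\alpha$ be attainable by a $K$-estimator with parameter $\delta$, and let $n\ge1/\delta$ be an integer. For every pool and number of rounds, a responder can maintain at most $K$ estimates per edge, satisfying (S) and (M), and answer each request with estimates such that*
$$\sum_{e\in F}\theta_e\le\alpha n\mathbf 1. \tag{5}$$

*Proof.* Divide all pool data by $n$, and represent the $q$ pool edges by vertex-disjoint arcs. Choose integers
$$N_1>\max\{2q,\alpha/\delta\},\qquad N_r>2q+(q+1)\sum_{r'<r}N_{r'}.$$
For each round $r$ and each possible $F$, add $|F|+1$ directed paths, called connectors, that join $D$ and the arcs of $F$ into a route. Each connector has $N_r$ new interior nodes. Every connector edge starts with the datum $\delta\mathbf 1$. By (S), a connector with only these data is unusable at capacity $\alpha$.

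When $F$ is requested in round $r$, add the datum $0$ to all edges of the corresponding connectors. Then $J(A^r,1)\ge(|F|+1)N_r$. By the choice of $N_r$, a usable route with this many tasks contains all of these connectors. The only edge leaving the tail of a pool arc is that arc, so the route contains $F$. Running the estimator on this graph therefore gives (5). ∎

### C. Properties

We begin with one estimate per edge, as in [1].

**Theorem 1 (One Estimate).** *$\alpha_L(1)=L$ and $\alpha_L^{\rm c}(1)=(L+1)/2$.*

*Proof.* Rule (1) satisfies (S), (M), and (4) with $w(p)=\mathbf 1$. Rule (2) satisfies (M), and (4) with $w(p)=(p+\mathbf 1)/2$. To verify (S) for (2), let $y$ be the point of $\operatorname{conv}X$ of least Euclidean norm. We may assume $y\ne0$. Every $x\in X$ has $y\cdot x\ge\|y\|_2^2$, so
$$y_l\le\sum_j\frac{y_ly_j}{\|y\|_2^2}\,x_j\le x_l+\frac12\sum_{j\ne l}x_j .$$
Thus $y\le\theta$, and Lemma 1 gives both upper bounds.

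Suppose $\alpha<L$ is attainable in the general case. Take $L^2n$ pool edges, each with data $\{\mathbf e_1,\dots,\mathbf e_L\}$, and make an arbitrary first request. Say that an edge has label $l$ if its estimate has $\theta_l\ge1$. Every edge has a label by (S), and labels are never gained by (M).

In each later round, request $Ln$ edges that share a label $l$. This is allowed, since each $\mathbf e_j$ can be used on $n$ of them. By (5), one of these edges loses label $l$. This cannot happen more than $L^3n$ times, a contradiction.

In the convex case, take $n$ edges with data $\{\mathbf e_i,\mathbf e_j\}$ for each $i\le j$. In round $i$, request the set $F_i$ of edges whose data contain $\mathbf e_i$. This is allowed, by choosing $\mathbf e_j$ from $\{\mathbf e_i,\mathbf e_j\}$ for every $j$. By (M), the final estimates satisfy $\sum_{e\in F_i}\theta_{e,i}\le\alpha n$ for all $i$. When these inequalities are added, each edge contributes at least one, by (S). Hence $nL(L+1)/2\le L\alpha n$. ∎

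Next we consider two capacities, as in the battery and time example of [1]. Here no estimator has a smaller price than the fixed rays (3).

**Theorem 2 (Two Capacities).** *For every $K\ge1$, $\alpha_2(K)=1+1/K$.*

*Proof.* *Upper bound.* Rule (3) satisfies (S) and (M). We show that for each $x\in X$, some point of $\operatorname{conv}\Theta$ lies below
$$T(x)=(x_1+x_2/K,\;x_2+x_1/K).$$
This gives (4) with $w(p)=T(p)$, and Lemma 1 applies.

The case $x=0$ is trivial. Otherwise, rescale so that $x=(i+s,\,j+1-s)$, with integers $i,j\ge0$, $i+j=K$, and $s\in[0,1]$. Any point on a ray that is above $x$ is also above the estimate of that ray.

If $i=0$, the point $(x_2/K,x_2)$ is on ray 1 and lies between $x$ and $T(x)$. The case $j=0$ is symmetric. If $i,j\ge1$ and $s\in\{0,1\}$, then $x$ itself is on a ray. In the remaining case, $x+(0,\beta)$ is on ray $i$ and $x+(\beta',0)$ is on ray $i+1$, where
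$$\beta=\frac{(K+1)s}{i},\qquad \beta'=\frac{(K+1)(1-s)}{j}.$$
By the Cauchy–Schwarz inequality,
$$\frac{x_1}{K\beta}+\frac{x_2}{K\beta'}=\frac{i^2/s+j^2/(1-s)+K}{K(K+1)}\ge1 .$$
So some $\lambda\in[0,1]$ has $\lambda\beta\le x_1/K$ and $(1-\lambda)\beta'\le x_2/K$. The corresponding average of the two points lies below $T(x)$.

*Lower bound.* Suppose $\alpha$ is attainable and $\alpha<1+\varepsilon<1+1/K$. We construct edges on which the responder can become accurate only finitely often, and then force it to do so in every round.

*Step 1: Parameters.* For $\mu\in[-\varepsilon,\varepsilon]$, let $w=w^\mu=(1+a,1+b)$, where $a=\varepsilon+\mu$ and $b=\varepsilon-\mu$. For $\mu\le0$, put $\rho=w_2/w_1\ge1$. We claim that
$$a(\rho+\dots+\rho^K)<1. \tag{6}$$
This is clear for $\mu=0$ and $\mu=-\varepsilon$. Otherwise, summing the series turns (6) into $\rho^{K+1}<b/a$, that is,
$$(K+1)\operatorname{artanh}\frac{|\mu|}{1+\varepsilon}<\operatorname{artanh}\frac{|\mu|}{\varepsilon}.$$
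This holds because $(K+1)/(1+\varepsilon)<1/\varepsilon$, and $\operatorname{artanh}$ is convex and increasing on $[0,1)$ and vanishes at zero. By compactness, there is a $\gamma\in(0,1)$ such that, for all sufficiently small $\eta>0$ and all $\mu\in[-\varepsilon,0]$,
$$(a+\eta)(\rho+\dots+\rho^K)\le1-\gamma. \tag{7}$$

*Step 2: One edge.* An edge of type $\mu\le0$ has a *current vector* $x$, initially its only datum $(1,0)$. After a round, the edge *fires* if it has an estimate with $|\theta|<w\cdot x-\eta$. The adversary then picks such a $\theta$ and adds the new current vector $x'$ defined by
$$x_2'=\theta_2+\eta,\qquad w\cdot x'=|\theta|. \tag{8}$$
Types $\mu>0$ are defined by exchanging the two coordinates.

We check inductively that $x'$ is a valid datum. Firing decreases $w\cdot x$, so $w\cdot x'\le w_1$ and $x'_2\le(1-x'_1)/\rho$. Substituting this into $\theta_1=w_1x_1'+bx_2'+\eta$, and using $w_1-b/\rho=1/\rho$, gives
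$$1-x_1'\le\varphi(1-\theta_1),\qquad \varphi(s):=\rho(s+a+\eta). \tag{9}$$

Consider any present estimate $\theta$, and a datum below it. If this datum is the initial one, then $1-\theta_1\le0$. Otherwise it was produced by (8) from an earlier estimate, which has a present successor $\theta'$. By (8) and (9),
$$\theta'_2<\theta_2,\qquad 1-\theta_1\le\varphi(1-\theta_1').$$
Repeat the argument with $\theta'$. The second coordinates strictly decrease, so the process stops within $K-1$ steps. Hence every estimate has $1-\theta_1\le\varphi^{K-1}(0)$, where the exponent denotes iteration.

Now (9) and (7) give $1-x_1'\le\varphi^K(0)\le1-\gamma$. All current vectors are therefore nonnegative, with $\gamma\le|x|\le1$. Each firing lowers $w\cdot x$ by more than $\eta$, so an edge fires at most $2/\eta$ times.

*Step 3: Requests.* Use types from a finite grid in $[-\varepsilon,\varepsilon]$ that has spacing at most $\eta$ and contains both endpoints. Take $\lceil4n/\gamma\rceil+2$ edges of each type.

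By (S), edges of type $-\varepsilon$ never fire and remain at $(1,0)$. Likewise, edges of type $\varepsilon$ remain at $(0,1)$. In every round there are therefore adjacent types $\mu,\mu'$ such that at least half the edges of type $\mu$ have $x_1\ge x_2$, and at least half the edges of type $\mu'$ have $x_1<x_2$.

Build $F$ from these two groups, tracking the sum $\sigma$ of its current vectors. Add an edge from the first group when $\sigma_1\le\sigma_2$, and from the second otherwise. Stop just before $\sigma\le n\mathbf 1$ would fail. Since $|F|\le2n/\gamma$, neither group runs out. Since $|\sigma_1-\sigma_2|\le1$ throughout, we finish with $\sigma\ge(n-2)\mathbf 1$.

Request $F$. If no edge fires after the answer, then
$$2\alpha n\ge\sum_{e\in F}|\theta_e|\ge w^\mu\cdot\sigma-\eta|\sigma|-\eta|F|\ge2(1+\varepsilon)(n-2)-2n\eta(1+1/\gamma).$$
This is false for small $\eta$ and large $n$. Thus some edge fires in every round, which contradicts Step 2 when there are enough rounds. ∎

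With more capacities, the price is governed by the following geometric notion. A sequence $y^1,\dots,y^m$ is *$\gamma$-separated* if there are weights $p^t\in\Delta$ with
$$p^t\cdot(y^s-y^t)\ge\gamma\qquad\text{for all }s<t.$$
Each point thus improves on all its predecessors for some weighting of the capacities. The next two lemmas are proved in the Appendix.

**Lemma 3.** *Let $0<\varepsilon\le\eta\le1$, and let $y^1,\dots,y^m\in[0,\eta]\times[0,1]^{L-1}$ be $\varepsilon$-separated. There are convex bodies $B_t$ such that*

1. *$y^t+B_t\subseteq\operatorname{conv}\{y^1,\dots,y^t\}+[-\varepsilon/4,\varepsilon/4]^L$,*
2. *$|p^t\cdot v|\le\varepsilon/4$ for all $v\in B_t$, and*
3. *$\sum_t1/\operatorname{vol}B_t\lesssim\varepsilon^{-L-1}$.*

*If the points also form an antichain, then $m\lesssim\eta^{1/4}\varepsilon^{-(2L+1)/4}$.*

**Lemma 4.** *For every even $N\ge2$, there are $\gamma$-separated sequences in $[0,1]^L$ with weights $p^t\ge\mathbf 1/(5L)$, of the following two kinds.*

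*(a) For $L\ge3$: $m\asymp N^{2L+1}$, $\gamma\asymp N^{-4}$, and $\max_l(y^s_l-y^t_l)\ge\gamma$ whenever $s\ne t$.*

*(b) For $L\ge2$: $m=N^L$, $\gamma\asymp N^{-2}$, and all points have the same coordinate sum.*

An accurate estimator must follow such a sequence closely.

**Lemma 5.** *Let $1+\varepsilon$ be attainable by a $K$-estimator, and take a sequence from Lemma 4. There are sets $\Theta^1,\dots,\Theta^m$ of size at most $K$ that satisfy (S) and (M) for the data $X^t=\{y^1,\dots,y^t\}$ and have the following property. For at least $m/2$ indices $t$, some $\theta^t\in\Theta^t$ and $z^t\in A^t$ satisfy*
$$p^t\cdot(z^t-y^t)\le2\varepsilon,\qquad 0\le\theta^t-z^t\le10L\varepsilon\mathbf 1. \tag{10}$$

*Proof.* In Lemma 2, use $n$ *learning* edges that receive $y^t$ in round $t$. For each $t$, also use $n$ edges whose only datum is $\mathbf 1-y^t$. In round $t$, request these together with the learning edges.

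By (5) and (S), the answers on the learning edges have average at most $y^t+\varepsilon\mathbf 1$. Each of these answers has $p^t\cdot(\theta-y^t)\ge0$, by (S) and separation. So at least half have $p^t\cdot(\theta-y^t)\le2\varepsilon$. Some learning edge has such an answer $\theta^t$ in at least $m/2$ rounds.

On that edge, choose $z^t\le\theta^t$ by (S). The numbers $p^t\cdot(z^t-y^t)$ and $p^t\cdot(\theta^t-z^t)$ are nonnegative and sum to at most $2\varepsilon$. The lower bound on $p^t$ now gives (10). ∎

**Theorem 3 (Three or More Capacities).** *For $L\ge3$ and all $K\ge1$,*
$$\alpha_L(K)-1\asymp K^{-4/(2L+1)}.$$

*Proof.* *Upper bound.* Alg. 1 satisfies (S) and (M). Once $x$ is processed, (4) holds for $x$ with $w(p)=p+2\varepsilon\mathbf 1$, and (M) preserves it. Lemma 1 gives the factor $1+2L\varepsilon$. It remains to bound the size of $\Theta$.

The set $\Theta$ is always an antichain. If it contains $0$, it has one element. Otherwise, rescale so that its smallest $\ell_1$ norm is one. Comparison with an element of norm one shows that each $\theta\in\Theta$ has a coordinate $\theta_l\le1$. Group the estimates by such an $l$ and by the integer $j\ge0$ with $2^{j-1}<|\theta|\le2^j$.

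If $\theta$ was created from $x$, then $|\theta|\le2|x|$. Hence
$$1\ge\theta_l\ge\varepsilon|x|\ge\varepsilon2^j/4.$$
List a group in order of insertion. Each member was present when all later members passed the test in Alg. 1. After division by $2^j$, the group is therefore an $(\varepsilon/4)$-separated antichain in $[0,1]^L$. Its $l$th coordinates are at most $\eta=2^{-j}$, and $\eta\ge\varepsilon/4$. Lemma 3 yields
$$|\Theta|\lesssim\sum_{j\ge0}2^{-j/4}\varepsilon^{-(2L+1)/4}\lesssim\varepsilon^{-(2L+1)/4}.$$
Solving for $\varepsilon$ proves the bound for large $K$. For the remaining $K$, use $\alpha_L(K)\le L$.

*Lower bound.* Take sequence (a) of Lemma 4, with the least even $N$ for which $m>2K$. Suppose $1+\varepsilon$ is attainable and $10L\varepsilon<\gamma$.

For each index in Lemma 5, separation and (10) force $z^t=y^t$. By (10) and property (a), $y^t$ is the only point of the entire sequence that lies below $\theta^t$. By (S), a successor of $\theta^t$ in $\Theta^m$ lies above $y^t$ and above no other point of the sequence. These successors are distinct, so $K\ge m/2$, a contradiction. Thus $\varepsilon\ge\gamma/(10L)\gtrsim K^{-4/(2L+1)}$. ∎

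In the convex case, an estimator can average trajectories to move an estimate onto a line where it already stores one. For $L\ge3$, this improves the exponent.

**Theorem 4 (Convex Case).** *For $L\ge2$ and all $K\ge1$,*
$$K^{-2/L}\lesssim\alpha^{\rm c}_L(K)-1\lesssim K^{-2/L}(\log 2K)^{3/L}.$$

*Proof.* *Lower bound.* Take sequence (b) of Lemma 4, with the least even $N$ for which $m>2K$. Two of the indices $s<t$ in Lemma 5 share a successor in $\Theta^m$, which lies above some $z\in A^m$.

The vectors $z-z^s$ and $z-z^t$ are at most $10L\varepsilon\mathbf 1$ and have coordinate sum zero. Hence $z^s-z\le10L(L-1)\varepsilon\mathbf 1$. Since $z^s\in\operatorname{conv}\{y^1,\dots,y^s\}$,
$$\gamma-2\varepsilon\le p^t\cdot(z^s-z^t)\le10L^2\varepsilon .$$
Thus $\varepsilon\gtrsim\gamma\gtrsim K^{-2/L}$.

*Upper bound.* Fix $0<\varepsilon\le1/2$, and first consider data in $[0,1]^L$. Let $H$ be the orthogonal projection of $[-1,2]^L$ onto $\mathbf 1^\perp$. For $0<\nu<1$, there is a nonempty $\Xi\subset H$ with $|\Xi|\lesssim\nu^{-1}\log(2/\nu)$ that meets every convex subset of $H$ of $(L-1)$-volume at least $\nu$. This is the net theorem [15] applied to ellipsoids, since by John's theorem a convex body contains an ellipsoid of comparable volume.

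For each $\xi\in\Xi$, keep as an estimate the lowest point of the line $\xi+\mathbb R\mathbf 1$ in
$$U=\operatorname{conv}X+\varepsilon\mathbf 1+\mathbb R_+^L.$$
When $x$ arrives, first update these points. If some $p\in\Delta$ then has $p\cdot\theta>p\cdot x+3\varepsilon$ for all estimates $\theta$, call $x$ *exceptional* and permanently store $x+2\varepsilon\mathbf 1$. This rule satisfies (S) and (M). Its estimates lie in $[\varepsilon,8]^L$, because $\|\xi\|_\infty\le3$. It also ensures $\min_\theta p\cdot\theta\le p\cdot x+3\varepsilon$ for all $p\in\Delta$ and all data $x$.

The exceptional data $x^1,\dots,x^m$ are $\varepsilon$-separated. Apply Lemma 3 with $\eta=1$. When $x^t$ arrives, the body $x^t+2\varepsilon\mathbf 1+B_t$ lies in $U$, and its points $y$ satisfy $p^t\cdot y<p^t\cdot x^t+3\varepsilon$. None of the lines meets this body, since otherwise $p^t$ would fail the test.

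The projection of the body therefore has volume below $\nu$. Its chords parallel to $\mathbf 1$ have length at most $\varepsilon\sqrt L/2$, by item 2. So $\operatorname{vol}B_t\lesssim\varepsilon\nu$, and item 3 gives $m\lesssim\nu\varepsilon^{-L}$. With $\nu=\varepsilon^{L/2}\sqrt{\log(1/\varepsilon)}$, the number of estimates is $\lesssim\varepsilon^{-L/2}\sqrt{\log(1/\varepsilon)}$.

For arbitrary data, run a copy of this rule, scaled by $2^j$, on each nonempty class $2^{j-1}<|x|\le2^j$, $j\in\mathbb Z$. Let $j_0$ be the smallest class seen so far, and report only the classes with $\varepsilon2^j\le8\cdot2^{j_0}$. If the datum $0$ has appeared, report only $0$.

Every omitted estimate lies above a reported one. Hence (M) holds, and (4) holds with $w(p)=p+6\varepsilon\mathbf 1$. The number of reported classes is $\lesssim\log(1/\varepsilon)$. Thus $\lesssim\varepsilon^{-L/2}\log^{3/2}(1/\varepsilon)$ estimates give price at most $1+6L\varepsilon$. Solving for $\varepsilon$, and using Thm. 1 for bounded $K$, completes the proof. ∎

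## V. Example

Consider a complete graph on 30 nodes, with battery and time capacities both equal to 120. On every edge, trajectories with consumptions $(2,12)$, $(3,6)$ and $(7,3)$ become known in that order.

| Update rule | Final estimates | Tasks completed |
|---|---|---|
| Accept only componentwise improvements [1] | $(2,12)$ | 9 |
| Rule (1) | $(6,6)$ | 19 |
| Rule (3), $K=2$ | $(3,6),\ (7,3.5)$ | 23 |
| Keep all data | all three vectors | 24 |

A route with $n$ edges completes $n-1$ tasks. The third row uses its estimates 14 and 10 times. The fourth uses $(3,6)$ and $(7,3)$ 14 and 11 times. Weighting the capacities by $(5,8)$ and $(3,4)$, respectively, shows that no longer route fits.

Rule (1) initially reports $(12,12)$ instead of $(2,12)$. It never promises the low battery use of the first trajectory, so it remains free to adopt the second.

## VI. Conclusion

We determined the worst-case capacity cost of sound, monotone edge estimates. The price is exact for one estimate. In the general case, it is also exact for two capacities and tight in order for every fixed $L\ge3$. In the convex case, a logarithmic gap remains in the dependence on $K$.

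The comparison is between optimal routes built from known trajectories. It does not cover the discovery of those trajectories or the additional loss caused by a short high-level horizon. These effects, and the price on restricted classes of graphs, are left for future work.

## Appendix

### A. Proof of Lemma 3

Use the norm $\|v\|^2=v_1^2/\eta+v_2^2+\dots+v_L^2$. For $s<t$, put
$$v_{st}=y^s-y^t,\qquad g_{st}=p^t\cdot v_{st}\ge\varepsilon,\qquad \lambda_{st}=\frac{\varepsilon}{4g_{st}+\sqrt\varepsilon\,\|v_{st}\|}\le\frac14,$$
and define
$$B_t=\operatorname{conv}\big([-\varepsilon/4,\varepsilon/4]^L\cup\{\lambda_{st}v_{st}:s<t\}\big).$$
Items 1 and 2 hold for the generating points, and hence for $B_t$.

For item 3, let $B_t^\circ=\{q:q\cdot v\le1\text{ for all }v\in B_t\}$ be the polar body, and set
$$f_z(y)=z\cdot y+\tfrac12\|y\|^2,\qquad z^t=p^t-(y_1^t/\eta,\,y_2^t,\dots,y_L^t),\qquad Z_t=z^t-\tfrac\varepsilon8B_t^\circ .$$
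We have $z^t\in[-1,1]^L$. Since $B_t$ contains the cube, every $q\in\frac\varepsilon8B_t^\circ$ has $|q|\le1/2$. So $Z_t\subseteq[-3/2,3/2]^L$.

Let $z=z^t-q\in Z_t$ and $s<t$. Then $q\cdot v_{st}\le\varepsilon/(8\lambda_{st})$, and therefore
$$\begin{aligned}
f_z(y^s)-f_z(y^t)&=g_{st}+\tfrac12\|v_{st}\|^2-q\cdot v_{st}\\
&\ge\tfrac12g_{st}+\tfrac12\|v_{st}\|^2-\tfrac18\sqrt\varepsilon\,\|v_{st}\|\ \ge\ \varepsilon/4 .
\end{aligned}$$
Thus $f_z(y^t)$ drops by at least $\varepsilon/4$ between successive indices $t$ with $z\in Z_t$. Also $|f_z(y^t)|\le2L$. Each $z$ consequently lies in at most $1+16L/\varepsilon$ of the sets $Z_t$. Integrating over $z$ gives
$$\sum_t\operatorname{vol}B_t^\circ\lesssim\varepsilon^{-L-1}.$$
Every convex body $B\subset\mathbb R^L$ with $0$ in its interior satisfies the reverse Santaló inequality $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\gtrsim1$ (see [16]). This proves item 3.

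Now assume the points form an antichain. The bodies $y^t+B_t$ are pairwise disjoint. Indeed, for $s<t$, the function $p^t\cdot(y-y^t)$ is at most $\varepsilon/4$ on $y^t+B_t$ and at least $3\varepsilon/4$ on $y^s+B_s$.

Let $b=(\sqrt{\varepsilon\eta},\sqrt\varepsilon,\dots,\sqrt\varepsilon)$. Since $\|\lambda_{st}v_{st}\|\le\sqrt\varepsilon$ and $\varepsilon\le\eta$, each $B_t$ lies in the box $[-b,b]$. Put $W=\bigcup_t(y^t+[-b,b])$.

The translates $W+3ib$, for integers $0\le i\le\sqrt{\eta/\varepsilon}$, are pairwise disjoint. An intersection would give $y^s\ge y^t+b$ for some $s,t$, which is impossible in an antichain. All these translates lie in $[-\eta,5\eta]\times[-1,5]^{L-1}$. Hence
$$\sum_t\operatorname{vol}B_t\le\operatorname{vol}W\le6^L\sqrt{\varepsilon\eta}.$$
By the Cauchy–Schwarz inequality and item 3,
$$m^2\le\Big(\sum_t\operatorname{vol}B_t\Big)\Big(\sum_t\frac1{\operatorname{vol}B_t}\Big)\lesssim\eta^{1/2}\varepsilon^{-L-1/2}.\qquad∎$$

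### B. Proof of Lemma 4

Describe $y\in\mathbb R^L$ by the invertible linear coordinates
$$u=(y_1,\dots,y_{L-2}),\qquad h=2\sum_ly_l,\qquad a=4h+y_{L-1}.$$

*(a)* For every $i\in\{0,\dots,N^4-1\}$, $j\in\{0,\dots,N-1\}$ and $U\in\{0,2,\dots,N^2-2\}^{L-2}$, take the point with
$$h=\frac j{N^3},\qquad u=\frac U{N^2}+h\mathbf e_1,\qquad a=-\frac i{N^4}+\|u\|_2^2+N^2h^2 .$$
There are $2^{2-L}N^{2L+1}$ points. List them in nondecreasing order of $i$.

With point $t$, associate the linear function
$$\ell_t=a-2u^t\cdot u-2N^2h^th .$$
Since $u^t\in[0,1]^{L-2}$ and $0\le N^2h^t\le1$, its coefficients with respect to $y$ lie in $[2,9]$. Normalizing them gives $p^t\in\Delta$ with $p^t\ge\mathbf 1/(5L)$. For $s<t$,
$$\ell_t(y^s)-\ell_t(y^t)=\frac{i_t-i_s}{N^4}+\|u^s-u^t\|_2^2+N^2(h^s-h^t)^2\ge N^{-4}.$$
The first term gives the bound if the indices $i$ differ, the third if the indices $j$ differ, and the second otherwise. The sequence is thus $1/(9LN^4)$-separated.

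On these points, $h$ is the distance from $u_1=y_1$ to $2N^{-2}\mathbb Z$, which is a 1-Lipschitz function of $y_1$. Every difference $v=y^s-y^t$ with $s\neq t$ therefore has $|\sum_lv_l|\le\|v\|_\infty/2$. It follows that
$$\max_lv_l\ge\frac{\|v\|_\infty}{2L}\ge\frac1{18L^2N^4},$$
where the last inequality uses separation.

*(b)* Take $h=0$, $u\in\{0,1/N,\dots,(N-1)/N\}^{L-2}$ and $a=-i/N^2+\|u\|_2^2$, for $i\in\{0,\dots,N^2-1\}$. These $N^L$ points have coordinate sum zero. With the same ordering and the same definition of $\ell_t$, we obtain $\ell_t(y^s)-\ell_t(y^t)\ge N^{-2}$ for $s<t$.

In both cases, the points lie in a bounded set that depends only on $L$. A translation and a scaling by a positive constant place them in $[0,1]^L$ and preserve the stated properties. ∎

## References

[1] C. Vallon, A. Pinto, B. Stellato, and F. Borrelli, "Learning hierarchical control for multi-agent capacity-constrained systems," arXiv:2403.14545, 2024.

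[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, vol. 63, 2018.

[3] S. H. Nair, C. Vallon, and F. Borrelli, "Multi-objective learning model predictive control," arXiv:2405.11698, 2024.

[4] T. Garaix, C. Artigues, D. Feillet, and D. Josselin, "Vehicle routing problems with alternative paths: An application to on-demand transportation," *European J. Operational Research*, vol. 204, 2010.

[5] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

[6] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler, "Combining convergence and diversity in evolutionary multiobjective optimization," *Evolutionary Computation*, vol. 10, 2002.

[7] M. Li, M. López-Ibáñez, and X. Yao, "Multi-objective archiving," arXiv:2303.09685, 2023.

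[8] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical J.*, vol. 16, 1975.

[9] I. Diakonikolas and M. Yannakakis, "Succinct approximate convex Pareto curves," in *Proc. SODA*, 2008.

[10] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *J. ACM*, vol. 51, 2004.

[11] G. Christodoulou, E. Koutsoupias, and A. Kovács, "Mechanism design for fractional scheduling on unrelated machines," *ACM Trans. Algorithms*, vol. 6, 2010.

[12] S. Artstein, V. Milman, S. Szarek, and N. Tomczak-Jaegermann, "On convexified packing and entropy duality," *Geometric and Functional Analysis*, vol. 14, 2004.

[13] R. Arya, S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal bound on the combinatorial complexity of approximating polytopes," arXiv:1910.14459, 2019.

[14] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, 1969.

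[15] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[16] G. Kuperberg, "From the Mahler conjecture to Gauss linking integrals," *Geometric and Functional Analysis*, vol. 18, 2008.
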